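# The Evaluation Complexity of High-Dimensional Derivative-Free Optimization with Lipschitz Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

A quadratic model in $n$ variables has about $n^2/2$ coefficients, but *derivative-free optimization* (DFO) solvers such as NEWUOA and COBYQA maintain one with $\mathcal{O}(n)$ interpolation points. We determine how far such savings can go in the worst case.

Consider finding a point with gradient norm at most $\epsilon$ for a possibly nonconvex function on $\mathbb{R}^n$. Assume that its Hessian is $L_2$-Lipschitz in the spectral norm and that the initial optimality gap is at most $D$, and let $T=D\sqrt{L_2}\,\epsilon^{-3/2}$. We prove that $\Theta(n^2+n^{4/3}T)$ exact function values are necessary and sufficient, provided that $C\log n\le T\le 2^{\sqrt n/16}$ for an absolute constant $C$. The lower bound holds for all randomized methods, and a deterministic trust-region method attains it.

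In the corresponding range of parameters, we also determine the complexity up to constant factors when the gradient is Lipschitz as well, and when gradients can be evaluated.

# 1 Introduction

This paper studies the number of function values that DFO needs when the objective function is smooth enough for quadratic models to be useful. Section 1.1 motivates the question, and Section 1.2 reviews the existing bounds. Section 1.3 lists our contributions, and Section 1.4 gives the organization and the notations.

## 1.1 The cost of quadratic models

If the Hessian of $f$ is Lipschitz continuous, Newton's method with cubic regularization finds a point with $\|\nabla f\|\le\epsilon$ in $\mathcal{O}(\epsilon^{-3/2})$ iterations [18]. Without derivatives, an accurate quadratic model built from scratch costs about $n^2/2$ function values.

Powell [20] avoids this expense by interpolating only $\mathcal{O}(n)$ values and inheriting the remaining curvature from the previous model. Ragonneau's thesis [21] bases COBYQA on the same update. It identifies the reuse of function values as the source of the efficiency of model-based methods (see [21, §§ 1.4.2, 1.4.3, and 2.4]).

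This raises the following question. Can some way of reusing function values deliver the worst-case progress of a Newton iteration for $\mathcal{O}(n)$ evaluations? If not, what is the true price? We show that, in the range stated above, it is of order $n^{4/3}$, after an initial expense of order $n^2$.

## 1.2 Existing complexity bounds

If only the gradient is Lipschitz, finite differences give the bound $\mathcal{O}(n\epsilon^{-2})$. See [7, 8] for model-based methods in this setting.

For Lipschitz Hessians, Cartis, Gould, and Toint [6] obtained a bound with leading term $n^2\epsilon^{-3/2}$. Doikov and Grapiglia [11] reduced it to $n^{3/2}\epsilon^{-3/2}$ by keeping each Hessian for many iterations, following [10]. Adil et al. [1] and Chen et al. [9] combined this idea with acceleration. Their methods need about $n^{1/3}\epsilon^{-3/2}$ gradients, which corresponds to $n^{4/3}\epsilon^{-3/2}$ function values. If both the gradient and the Hessian are Lipschitz, then $\mathcal{O}(\epsilon^{-7/4})$ gradients suffice in every dimension [16].

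The lower bounds of Carmon et al. [5] and Zhou [25] identify the exponents of $\epsilon$ for derivative-based methods. Their dimension is at least of the order of the number of queries, so they do not reveal how the coefficient of $\epsilon^{-3/2}$ depends on $n$. The fixed-dimensional bounds in [4, 22] concern Lipschitz gradients.

Lower bounds for exact function values have recently been obtained for convex problems [12, 15, 23, 24], and for nonconvex problems with a small curvature trace [19]. To our knowledge, no earlier result excludes an $\mathcal{O}(n^2+n\epsilon^{-3/2})$ method.

## 1.3 Contributions

1. *A sharp lower bound.* Theorem 2.1 gives the evaluation complexity up to absolute constants, jointly in the dimension, the accuracy, and both Lipschitz constants, within the range (2.2). The lower bound is our main result. The upper bound is essentially known for gradient queries [1, 9, 16], and we include a short derivative-free proof.

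2. *A lower bound for many linear systems.* Proposition 4.3 concerns a random matrix of order $m$ with condition number $\mathcal{O}(k^2)$. It shows that approximating $m/k$ columns of the inverse takes $\Omega(m^2)$ adaptive linear measurements, provided that $k$ and $m/(k\log m)$ exceed suitable constants.

3. *A construction that reuses the variables.* Section 5 forces a method to solve these systems for many independent matrices in succession. The variables are the same each time, and the third derivatives stay bounded.

Several ingredients are borrowed. Wishart matrices serve as hard instances for matrix-vector queries in [3]. Hidden random directions appear in [5], and hidden paths appear in [4, 22]. Ill-conditioned quadratics are combined with smooth nonconvex terms to delay a method in [5, Part II] and [25].

## 1.4 Organization and notations

Section 2 states the main theorem, and Section 3 proves the upper bound. Sections 4 to 6 prove the lower bound. Section 7 concludes the paper.

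We denote by $\|\cdot\|$ the $\ell_2$-norm or the spectral norm, by $\|\cdot\|_{\mathsf F}$ the Frobenius norm, and by $e_i$ the $i$th coordinate vector. We write $\langle s\rangle=\sqrt{1+\|s\|^2}$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Subscripted constants keep their values.

# 2 Statement of the problem and main result

Let $L_1\in(0,\infty]$ and $L_2,D,\epsilon\in(0,\infty)$. We denote by $\mathcal F$ the class of twice differentiable functions $f:\mathbb{R}^n\to\mathbb{R}$ such that, for all $x$ and $y$,
$$\|\nabla^2f(x)\|\le L_1,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le L_2\|x-y\|,\qquad f(0)-\inf f\le D.$$

A *query* specifies a point and a linear combination of the value and finitely many partial derivatives of $f$ at that point. Its answer is one exact real number. A *method* chooses its queries and its output as measurable functions of the previous answers and of a random seed. It may know $n$, $L_1$, $L_2$, $D$, and $\epsilon$. It is *derivative-free* if it queries only function values.

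A method *solves $\mathcal F$ with $N$ queries* if, for every $f\in\mathcal F$, it makes at most $N$ queries and returns, with probability at least $1/2$, a point where $\|\nabla f\|\le\epsilon$.

Define
$$T=D\min\Big\{\frac{L_1}{\epsilon^{2}},\frac{\sqrt{L_2}}{\epsilon^{3/2}}\Big\},\qquad \kappa=\max\Big\{1,\frac{L_1}{\sqrt{L_2\epsilon}}\Big\},\qquad \Phi=\min\big\{n\sqrt\kappa\,T,\ n^2+n^{4/3}T\big\}.$$
Equivalently,
$$\Phi=\min\Big\{\frac{nL_1D}{\epsilon^{2}},\ \ \frac{nL_1^{1/2}L_2^{1/4}D}{\epsilon^{7/4}},\ \ n^2+\frac{n^{4/3}L_2^{1/2}D}{\epsilon^{3/2}}\Big\}.\tag{2.1}$$

**Theorem 2.1.** *There exist absolute constants $c>0$ and $C>0$ with the following properties.*

*(a) If $T\ge1$, a deterministic derivative-free method solves $\mathcal F$ with $C\Phi$ function values.*

*(b) If $n\ge2$ and*
$$C\log n\le T\le 2^{\sqrt n/16},\tag{2.2}$$
*then no method, even a randomized one, solves $\mathcal F$ with $c\Phi$ queries.*

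The case $L_1=\infty$ is the result stated in the abstract. Since (b) allows derivative queries, it also applies to first-order methods.

**Corollary 2.2.** *Under the assumptions of Theorem 2.1(b), $\Theta(\Phi/n)$ evaluations of the pair $(f,\nabla f)$ are necessary and sufficient to solve $\mathcal F$. For $L_1=\infty$, this number is $\Theta(n+n^{1/3}T)$.*

The lower bound in the corollary follows because such an evaluation consists of $n+1$ queries. The upper bound is proved at the end of Section 3.

The exponent $4/3$ has a simple interpretation. Scale the problem so that $L_2$, $\epsilon$, and the step lengths are of order one. A Hessian that is $k^2$ steps old has an error of order $k^2$, which $k$ Krylov iterations can compensate for. A step therefore costs about $nk+n^2/k^2$ function values, and this is least for $k\approx n^{1/3}$. The theorem shows that this compromise cannot be avoided.

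# 3 A trust-region method that attains the bound

In this section, we prove Theorem 2.1(a). The method keeps a Hessian approximation for many iterations, as in [1, 9, 10, 11]. It solves its subproblems on preconditioned Krylov spaces, as in [13].

First suppose that $L_1\le\sqrt{L_2\epsilon}$, so that $\Phi=nL_1D/\epsilon^2$. Forward differences provide $g$ with $\|g-\nabla f\|\le\epsilon/4$. If $\|g\|\le3\epsilon/4$, we stop. Otherwise, the step $-g/L_1$ reduces $f$ by at least $c\epsilon^2/L_1$. This proves (a) in this case.

In the remaining case, we replace $f$ with $f(\rho\,\cdot)/(L_2\rho^3)$, where $\rho=\sqrt{\epsilon/(50L_2)}$. We may therefore assume that
$$L_2=1,\qquad\epsilon=50,\qquad L_1=\sqrt{50}\,\kappa,\qquad D=50^{3/2}T.$$

## 3.1 Quadratic models

Let $x$ be the current iterate and $h=1/(2n)$. Central differences with the parameter $h$ give a vector $g$ with $\|g-\nabla f(x)\|\le1$.

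Let $v^1,v^2,\dots$ be orthonormal vectors, chosen one at a time. To *probe* $v^i$ is to compute the vectors $\tilde w^i$ and $w^i$ given by
$$\tilde w^i_j=\frac{f(x+hv^i+he_j)-f(x+hv^i)-f(x+he_j)+f(x)}{h^2},$$
$$w^i=\tilde w^i+\sum_{l<i}\big[(w^l)^{\mathsf T}v^i-(\tilde w^i)^{\mathsf T}v^l\big]v^l.$$
Each probe costs $n+1$ new function values.

**Lemma 3.1.** *There exists a symmetric matrix $G$ such that $\|G-\nabla^2f(x)\|\le1$ and $Gv^i=w^i$ for every probed vector $v^i$.*

*Proof.* Each component of $\tilde w^i-\nabla^2f(x)v^i$ has modulus at most $h$. Complete the probed vectors to an orthonormal basis, and define a symmetric matrix $E$ in this basis as follows. If $v^i$ is probed and $l\ge i$, the entries $(l,i)$ and $(i,l)$ equal $(v^l)^{\mathsf T}[\tilde w^i-\nabla^2f(x)v^i]$. The other entries are zero. Then $\|E\|_{\mathsf F}^2\le2n^2h^2\le1$.

Let $G=\nabla^2f(x)+E$. The equality $(v^l)^{\mathsf T}Gv^i=(v^l)^{\mathsf T}w^i$ holds for $l\ge i$ by construction. For $l<i$, it follows from the symmetry of $G$ and the definition of $w^i$. □

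Our model is $Q(d)=g^{\mathsf T}d+\frac12d^{\mathsf T}Gd$. The method uses $G$ only through its products with vectors in the span of the probed ones. Below, $H_+$ is obtained from $H$ by replacing the negative eigenvalues with zero.

**Algorithm 3.1:** A derivative-free Krylov trust-region method

**Data:** Initial guess $x=0$, an integer $t\ge3$, and at each iteration a symmetric matrix $H$ with $\|H-\nabla^2f(x)\|\le t^2-1$.

**Result:** A point where $\|\nabla f\|\le50$.

1. Compute $g$, the matrix $P=H_++2t^2I$, and a unit eigenvector $u$ for the least eigenvalue of $H$.
2. Generate and probe an orthonormal basis of $\mathcal V=\operatorname{span}\{u\}+\mathcal K$, where
$$\mathcal K=\operatorname{span}\big\{[P^{-1}(G+8I)]^iP^{-1}g:0\le i\le t\big\}.$$
3. Let $d$ minimize $Q$ subject to $d\in\mathcal V$ and $\|d\|\le1$. If $Q(d)\le-3$, replace $x$ with $x+d$ and go to Line 1.
4. Otherwise, let $d$ minimize $\|g+Gd\|$ subject to $d\in\mathcal V$ and $\|d\|\le4$, and return $x+d$.

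## 3.2 Analysis of the method

**Lemma 3.2.** *Every step accepted in Line 3 reduces $f$ by at least one. The point returned in Line 4 satisfies $\|\nabla f\|\le50$.*

*Proof.* The first claim holds because $f(x+d)-f(x)\le Q(d)+1+\frac12+\frac16$ for $\|d\|\le1$.

Suppose that Line 4 is reached, and let $M=G+8I$. For each unit vector $v\in\mathcal V$, we have $Q(\pm v)>-3$, and hence
$$v^{\mathsf T}Mv\ge2+2|g^{\mathsf T}v|.\tag{3.1}$$
Since $\|G-H\|\le t^2$, taking $v=u$ shows that $H\succeq-(t^2+6)I$. Therefore,
$$0\preceq P-M=(H_+-H)+(H-G)+(2t^2-8)I\preceq4t^2I.\tag{3.2}$$

Let $d^*$ minimize $g^{\mathsf T}d+\frac12d^{\mathsf T}Md$ on $\mathcal K$. Then $(d^*)^{\mathsf T}Md^*=-g^{\mathsf T}d^*$, so (3.1) gives $\|d^*\|\le1/2$. Thus
$$-3<Q(d^*)\le-\tfrac12(d^*)^{\mathsf T}Md^*,$$
and $(d^*)^{\mathsf T}Md^*\le6$.

Equip $\mathcal K$ with the inner product defined by $P$, and let $S$ be the self-adjoint operator on $\mathcal K$ that represents the quadratic form of $M$. By (3.1) and (3.2), its eigenvalues lie in $(0,1]$. Moreover, $Sd^*=-P^{-1}g$. The identity
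$$p(\sin^2\theta)=\frac{\sin((2t+1)\theta)}{(2t+1)\sin\theta}$$
defines a polynomial $p$ of degree $t$ with $p(0)=1$. On $[0,1]$, it satisfies $|p(\lambda)|\le1$ and $\sqrt\lambda\,|p(\lambda)|\le1/(2t)$.

Let $d'=d^*-p(S)d^*$. This vector lies in the span of the first $t$ generators of $\mathcal K$, so $P^{-1}Md'=Sd'$. Consequently,
$$w\overset{\text{def}}{=}P^{-1}(g+Md')=-p(S)Sd^*\in\mathcal K.$$
The bounds on $p$ give $w^{\mathsf T}Pw\le6/(4t^2)$ and $(d')^{\mathsf T}Md'\le24$. Hence $\|w\|\le t^{-2}$ and $\|d'\|\le\sqrt{12}$.

The vector $d'-w$ thus has norm at most $4$, and $\|g+M(d'-w)\|=\|(P-M)w\|\le4$. The step in Line 4 therefore satisfies $\|g+Gd\|\le36$. It follows that $\|\nabla f(x+d)\|\le36+1+4+8<50$. □

*Proof of Theorem 2.1(a).* By Lemma 3.2, there are $\mathcal{O}(T)$ iterations. Each costs $\mathcal{O}(nt)$ function values, apart from the computation of $H$.

If $\kappa$ is finite, we may take $H=0$ and $t=\lceil3\sqrt\kappa\rceil$, which gives the bound $\mathcal{O}(n\sqrt\kappa\,T)$.

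Alternatively, take $t=\lceil n^{1/3}\rceil+2$, and recompute $H$ every $t^2-1$ iterations by probing $e_1,\dots,e_n$. The error of $H$ is at most one when it is computed, and it grows by at most one per step. The total cost is
$$\mathcal{O}\big(ntT+n^2(1+T/t^2)\big)=\mathcal{O}(n^2+n^{4/3}T).\qquad\square$$

If gradients are available, we take $g=\nabla f(x)$ and $\tilde w^i=[\nabla f(x+hv^i)-\nabla f(x)]/h$. All the counts are then divided by $n$, which completes the proof of Corollary 2.2.

# 4 The cost of inverting a random Hessian

This section establishes the linear-algebraic part of the lower bound. Section 4.1 introduces the random matrix. Section 4.2 shows that it is expensive to approximate a prescribed set of columns of its inverse.

## 4.1 The random matrix

Let $m$, $k$, and $K$ be powers of two with $k\ge K\ge2$. Set
$$r=\frac mk,\qquad\nu=\frac rK,\qquad q=\frac{mk}{16},$$
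and assume that $\nu\ge2$. Let $X\in\mathbb{R}^{m\times(m+\nu)}$ have independent standard Gaussian entries. Define
$$A=\frac krXX^{\mathsf T},\qquad B=\sqrt k\begin{bmatrix}I_r\\0\end{bmatrix}\in\mathbb{R}^{m\times r},\qquad U=A^{-1}B,\qquad\Sigma=B^{\mathsf T}A^{-1}B.$$
We denote by $A_{22}$ the trailing principal submatrix of $A$ of order $m-r$.

We use two classical facts on Wishart matrices [17, Thms. 3.2.1 and 3.2.10].

- The density of $A$ on the positive definite cone is proportional to $(\det A)^{(\nu-1)/2}\exp(-\frac r{2k}\operatorname{tr}A)$.
- The matrix $r\Sigma^{-1}$, which is a Schur complement of $XX^{\mathsf T}$, is distributed as $YY^{\mathsf T}$ for a standard Gaussian matrix $Y\in\mathbb{R}^{r\times(r+\nu)}$.

**Lemma 4.1.** *There exists an absolute constant $C_0\ge1$, independent of $K$, such that with probability at least $1/2$,*
$$\|A\|\le C_0k^2,\quad\|A^{-1}\|\le C_0K^2,\quad\|\Sigma\|\le C_0K^2,\quad\|\Sigma^{-1}\|\le C_0,\quad\operatorname{tr}A_{22}^{-1}\le C_0r.\tag{4.1}$$

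*Proof.* By [14, Props. 10.1 and 10.2], a standard Gaussian matrix $Z\in\mathbb{R}^{a\times(a+p)}$ with $a,p\ge2$ satisfies
$$\mathbb E\|Z\|\le2\sqrt{a+p},\qquad\mathbb E\|Z^\dagger\|\le\frac{e\sqrt{a+p}}p,\qquad\mathbb E\|Z^\dagger\|_{\mathsf F}^2=\frac a{p-1}.$$
Apply the first two estimates to $X$ and $Y$, and the third to the last $m-r$ rows of $X$. By Markov's inequality, each bound in (4.1) fails with probability at most $1/10$ if $C_0$ is large enough. □

From now on, $K$ is a fixed power of two with $K\ge2368C_0^2$. We set
$$\Lambda=C_0K^2,\qquad\eta=\frac1{4\Lambda^2}.$$
A positive definite matrix is called *regular* if it satisfies (4.1). For such a matrix, $\|U\|^2\le\|A^{-1}\|\|\Sigma\|\le\Lambda^2$.

**Lemma 4.2.** *Let $A$ and $A'$ be regular, with $U$ and $U'$ defined accordingly. If $\|U-U'\|_{\mathsf F}^2\le17r$, then $\operatorname{tr}(A^{-1}A')\le37C_0^2k^2r$.*

*Proof.* Block inversion gives $A^{-1}=U\Sigma^{-1}U^{\mathsf T}+\operatorname{diag}(0,A_{22}^{-1})$. Hence
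$$\operatorname{tr}(A^{-1}A')\le C_0\operatorname{tr}(U^{\mathsf T}A'U)+C_0^2k^2r.$$
Since $(U')^{\mathsf T}A'U'=\Sigma'$ and $K\le k$, we have
$$\operatorname{tr}(U^{\mathsf T}A'U)\le2\operatorname{tr}\Sigma'+2\|A'\|\|U-U'\|_{\mathsf F}^2\le36C_0k^2r.\qquad\square$$

## 4.2 Adaptive linear measurements

A *linear measurement* of $A$ is a number $\operatorname{tr}(MA)$ for a chosen matrix $M$.

**Proposition 4.3.** *Fix $\mathcal I\subseteq\{1,\dots,r\}$ with $|\mathcal I|\le\nu$. Consider a deterministic procedure that receives the columns $Ue_i$ for $i\in\mathcal I$, makes at most $m^2/8$ adaptive linear measurements of $A$, and returns lists $\mathcal L_1,\dots,\mathcal L_r\subseteq\mathbb{R}^m$ of at most $q$ points each.*

*Call $\mathcal L_i$ correct if it contains a point at distance less than $2$ from $Ue_i$. The probability that $A$ is regular and that at least $(1-\eta)r$ lists are correct is at most*
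$$(q+1)^r\exp\Big(-\frac{\nu^2}{32C_0^2}\Big).$$

*Proof.* We first find the conditional distribution of $A$. Let $\mathcal I'=\{1,\dots,m\}\setminus\mathcal I$, and use the coordinates
$$W=A_{\mathcal I'\mathcal I'},\qquad Z=W^{-1}A_{\mathcal I'\mathcal I},\qquad S=A_{\mathcal I\mathcal I}-Z^{\mathsf T}WZ.$$
The columns of $A^{-1}$ indexed by $\mathcal I$ consist of the blocks $S^{-1}$ and $-ZS^{-1}$. Knowing them is therefore equivalent to knowing $(S,Z)$.

The map $(S,Z,W)\mapsto A$ has Jacobian $(\det W)^{|\mathcal I|}$. For fixed $(S,Z)$, the matrix $A$ is an injective affine function of $W$, and $\det A=\det S\det W$. Given the columns, $A$ thus has a density proportional to $(\det A)^\alpha\exp(-\frac r{2k}\operatorname{tr}A)$ on the positive definite part of an affine space. This space has dimension at least $(m-\nu)^2/2$, and
$$0\le\alpha=\frac{\nu-1}2+|\mathcal I|\le2\nu.$$

We also reveal $\operatorname{tr}A$, which makes the exponential factor constant. Each measurement matrix is determined by the information that precedes it. By Fubini's theorem, its answer either gives no information or restricts the density to a hyperplane.

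Given all the information, $A$ therefore has a density proportional to $(\det A)^\alpha$ on the positive definite part of an affine space $\mathcal A$ with
$$\dim\mathcal A\ge\frac{(m-\nu)^2}2-\frac{m^2}8-1\ge\frac{m^2}4.$$
We now work with this conditional distribution, under which the lists are fixed.

Select one point from each of at least $(1-\eta)r$ lists. There are at most $(q+1)^r$ such selections. For one of them, let $\mathcal E$ be the set of regular matrices in $\mathcal A$ for which every selected point is within distance $2$ of the corresponding column of $U$. It suffices to prove that $\mathbb P(\mathcal E)\le\exp(-\nu^2/(32C_0^2))$.

Assume that $\mathcal E\ne\emptyset$, and fix $A'\in\mathcal E$. Every $A\in\mathcal E$ satisfies
$$\|U-U'\|_{\mathsf F}^2\le16r+4\Lambda^2\eta r=17r,$$
so Lemma 4.2 applies. Consider the dilation of $\mathcal A$ defined by
$$A\mapsto A_\omega=A+\omega(A-A'),\qquad\omega=\frac1{2C_0^2K^2k^2}.$$
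For $A\in\mathcal E$, (4.1) gives $\omega A'\preceq A/2$. Hence $A_\omega\succeq A-\omega A'\succ0$. Using $\log(1-\lambda)\ge-2\lambda$ on $[0,1/2]$ and $\nu k^2r=m^2/K$, we obtain
$$\Big(\frac{\det A_\omega}{\det A}\Big)^\alpha\ge\exp\big(-4\omega\nu\operatorname{tr}(A^{-1}A')\big)\ge\exp\Big(-\frac{148C_0^2\omega m^2}K\Big)\ge\exp\Big(-\frac{\omega m^2}{16}\Big).$$

On the other hand, the dilation multiplies volumes by $(1+\omega)^{\dim\mathcal A}\ge\exp(\omega m^2/8)$. The image of $\mathcal E$ has probability at most one. Therefore,
$$\mathbb P(\mathcal E)\le\exp\Big(-\frac{\omega m^2}{16}\Big)=\exp\Big(-\frac{\nu^2}{32C_0^2}\Big).\qquad\square$$

# 5 Construction of the hard functions

We now build a function with $J$ *stages*. Each stage asks for one column of a matrix $U$. Finding this column reveals a hidden direction, which opens the *gate* to the next stage. After every $\nu$ stages, the matrix is replaced.

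Since $J$ may be much larger than $n$, the stages cannot have separate variables. We arrange them as the leaves of a binary tree and use one block of variables per level. Section 5.1 defines the function, Section 5.2 bounds its derivatives, and Section 5.3 locates its approximate stationary points.

## 5.1 Definition of the function

Let $J=2^{\bar l}\ge2$ and $b\ge1$ be integers. We assume that
$$k\ge k_0,\qquad\text{and}\qquad J\le\nu\ \text{ or }\ k^3\le m.\tag{5.1}$$
Here, $k_0\ge K$ is a power of two and an absolute constant, specified below. Note that $k^3\le m$ is equivalent to $k^2\le K\nu$.

The variables are $y=(x,z)\in\mathbb{R}^m\times\mathbb{R}^r$ and $s_1,\dots,s_{\bar l}\in\mathbb{R}^b$. The stages $0,\dots,J-1$ are divided into consecutive *groups* of $\min\{\nu,J\}$ stages.

An *interval of level $l$* is a set of stages of the form $\mathcal J=\{a2^l,\dots,(a+1)2^l-1\}$. If $l\ge1$, we denote its lower and upper halves by $\mathcal J_-$ and $\mathcal J_+$, and we call $j=\min\mathcal J_+$ its gate. Each $j\in\{1,\dots,J-1\}$ is the gate of exactly one interval, whose level is denoted by $l(j)$.

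The data of the construction are

- a regular matrix for each group,
- an index $i_j\in\{1,\dots,r\}$ for each stage $j$, and
- a unit vector $v^j\in\mathbb{R}^b$ for each gate $j$.

When we discuss stage $j$, the matrices $A$, $U$, and $\Sigma$ are those of its group, and $u^j=Ue_{i_j}$.

**The quadratic part**

Define
$$Q^0_A(y)=\tfrac12x^{\mathsf T}Ax-x^{\mathsf T}Bz+\tfrac{\Lambda+1}2\|z\|^2=\tfrac12(x-Uz)^{\mathsf T}A(x-Uz)+\tfrac12z^{\mathsf T}[(\Lambda+1)I-\Sigma]z.$$
By (4.1), there are absolute constants $c_0\in(0,1/2]$ and $C_1$ such that
$$c_0\|y\|^2\le Q_A^0(y)\le C_1k^2\|y\|^2.$$

Fix a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let
$$Q_A(y)=Q_A^0(y)+\chi\big(k^{-4}\|y\|^2-1\big)\big[C_1k^2\|y\|^2-Q_A^0(y)\big].$$
This function depends affinely on $A$, equals $Q_A^0$ for $\|y\|\le k^2$, and satisfies $y^{\mathsf T}\nabla Q_A(y)\ge2c_0\|y\|^2$.

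The difference $Q_A(y)-C_1k^2\|y\|^2$ vanishes for $\|y\|\ge\sqrt2k^2$. The product rule therefore gives
$$\big\|\nabla^p\big(Q_A(y)-C_1k^2\|y\|^2\big)\big\|\le Ck^{6-2p},\qquad0\le p\le3.\tag{5.2}$$

**The stages**

Let
$$\theta_j=(v^j)^{\mathsf T}s_{l(j)}-\tfrac12\langle s_{l(j)}\rangle,\qquad\beta(x)=\chi\Big(\frac{4-\|x\|^2}3\Big),\qquad\phi(\theta)=\int_{-\infty}^\theta\chi(2+t)\chi(2-t)\,\mathrm dt.$$
Thus $\beta(x)=1$ for $\|x\|\le1$ and $\beta(x)=0$ for $\|x\|\ge2$. The function $\phi$ is nondecreasing, takes values in $[0,4]$, and has slope one on $[-1,1]$.

With $K_0=(\Lambda+1)^2/c_0$, the function of stage $j$ is
$$F_j=Q_A(y)+K_0\langle z-e_{i_j}\rangle-\beta(x-u^j)\,\phi(\theta_{j+1}).\tag{5.3}$$
The last term is omitted for $j=J-1$.

The last two terms of (5.3) have bounded gradients. Hence there is an absolute constant $R_0$ such that
$$y^{\mathsf T}\nabla_yF_j>\|y\|\qquad\text{whenever }\|y\|>R_0.\tag{5.4}$$
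We choose $k_0$ so that $k_0^2>R_0$.

**The tree**

The gates of level $l$ have the width
$$\sigma_l=\begin{cases}2^{2l/3},&\text{if }2^l\le\nu,\\ \nu^{1/3}2^{2l/3},&\text{otherwise.}\end{cases}$$
In particular, a gate between two groups has width at least $\nu\ge k^2/K$. This is the distance needed to exchange two Hessians of norm $k^2$.

If $\|y\|\le R_0$, two stage functions differ by at most $C$ within a group, and by at most $Ck^2$ otherwise. Hence there is an absolute constant $C_2$ such that
$$|F_i-F_j|\le C_2\sigma_l\quad\text{if }\|y\|\le R_0\text{ and }i,j\text{ lie in one interval of level }l.\tag{5.5}$$

Starting from $d_0=0$, define
$$\delta_l=d_{l-1}+C_2\sigma_l,\qquad d_l=d_{l-1}+\delta_l+3\sigma_l.$$
Then
$$\delta_l\le d_l=(C_2+3)\,2^l\sum_{i=1}^l2^{-i}\sigma_i\le C2^l\le C\sigma_l^{3/2}.\tag{5.6}$$

Let
$$\psi_l(\theta)=\int_{-\infty}^\theta\chi(t)\chi(2\sigma_l+1-t)\,\mathrm dt.$$
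This function is nondecreasing, vanishes for $\theta\le0$, has slope one on $[1,2\sigma_l]$, and is at most $3\sigma_l$.

Set $F_{\{j\}}=F_j$. For an interval $\mathcal J$ of level $l\ge1$ with gate $j$, define
$$F_{\mathcal J}=(1-w_j)F_{\mathcal J_-}+w_j\,(F_{\mathcal J_+}-\delta_l)-\psi_l(\theta_j),\qquad w_j=\chi\Big(\frac{\theta_j}{\sigma_l}-1\Big).\tag{5.7}$$
The hard function is
$$F=F_{\{0,\dots,J-1\}}+\frac14\sum_{l=1}^{\bar l}\langle s_l\rangle.$$

By induction, for every interval $\mathcal J$ of level $l$,
$$F_{\mathcal J}=\sum_{i\in\mathcal J}\pi_iF_i-\Psi,\qquad\pi_i\ge0,\qquad\sum_{i\in\mathcal J}\pi_i=1,\qquad0\le\Psi\le d_l,\tag{5.8}$$
where $\pi_i$ and $\Psi$ depend only on $s_1,\dots,s_l$.

## 5.2 Bounds on the derivatives

**Lemma 5.1.** *There exists an absolute constant $C_3\ge1$ such that $F(0)-\inf F\le C_3J$, $\|\nabla^2F\|\le C_3k^2$, and $\nabla^2F$ is $C_3$-Lipschitz continuous.*

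*Proof.* The first claim follows from (5.6) and (5.8), because $F_j(0)\le C$, $F_j\ge-4$, and $\langle s_l\rangle$ is least at the origin.

Fix a unit vector $h$, let $h_l$ be its component in the block $s_l$, and let $\partial$ denote differentiation along $h$. By polarization, it suffices to prove that $|\partial^2F|\le Ck^2$ and $|\partial^3F|\le C$.

For $1\le p\le3$, the $p$th derivative of $\langle s_l\rangle$ has norm at most $C\langle s_l\rangle^{1-p}$. For a gate $j$ of level $l$, the derivatives of $w_j$ vanish unless $\theta_j\ge\sigma_l$, which implies $\|s_l\|\ge\sigma_l$. Hence
$$|\partial^pw_j|\le C\sigma_l^{-p},\qquad|\partial^p\psi_l(\theta_j)|\le C\|h_l\|^p.$$

The recursion (5.7) remains valid if one function $\Gamma$ is subtracted from $F_{\mathcal J}$, $F_{\mathcal J_-}$, and $F_{\mathcal J_+}$. Let $a_p(l)$ be the supremum of $|\partial^p(F_{\mathcal J}-\Gamma)|$ over all points and all intervals of level $l$ under consideration. For $1\le p\le3$, the Leibniz rule and (5.6) give
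$$a_p(l)\le a_p(l-1)+C\sum_{i=1}^p\sigma_l^{-i}a_{p-i}(l-1)+C\sigma_l^{3/2-p}+C\|h_l\|^p.\tag{5.9}$$

Suppose that $1\le\mu\le C\sigma_{l_0+1}$, and that the bounds
$$a_0(l)\le C(\mu^3+\sigma_l^{3/2}),\quad a_1(l)\le C(\mu^2+\sigma_l^{1/2}),\quad a_2(l)\le C\mu,\quad a_3(l)\le C\tag{5.10}$$
hold for $l=l_0$. We claim that they hold for all $l\ge l_0$, with a larger constant independent of $l$.

The first bound follows from $a_0(l)\le a_0(l_0)+d_l$. We then treat $p=1,2,3$ in this order. By (5.9), the increments $a_p(l)-a_p(l-1)$ are at most
$$C\big(\mu^3\sigma_l^{-1}+\sigma_l^{1/2}\big),\qquad C\big(\mu^2\sigma_l^{-1}+\sigma_l^{-1/2}+\|h_l\|^2\big),\qquad C\big(\mu\sigma_l^{-1}+\|h_l\|^2\big),$$
respectively. Summing them proves the claim, since $\sigma_{l+1}\ge2^{2/3}\sigma_l$ and $\sum_l\|h_l\|^2\le1$.

We apply the claim first inside each group, with $l_0=0$, $\mu=1$, and $\Gamma=Q_A+K_0\langle z\rangle$. The initial bounds follow from (5.3).

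If $J>\nu$, we apply it again with $2^{l_0}=\nu$, $\mu=k^2$, and $\Gamma=C_1k^2\|y\|^2+K_0\langle z\rangle$. The initial bounds now follow from the first application and (5.2). The condition $\mu\le C\sigma_{l_0+1}$ follows from (5.1).

For either choice of $\Gamma$, the function $\Gamma+\frac14\sum_l\langle s_l\rangle$ has second derivatives bounded by $Ck^2$ and third derivatives bounded by $C$. This completes the proof. □

## 5.3 Approximate stationary points

**Lemma 5.2.** *Let $\gamma=\min\{c_0,1/13\}$. At every point where $\|\nabla F\|\le\gamma$, we have $\theta_{J-1}>0$.*

*Proof.* Fix such a point. By (5.8), $\nabla_yF$ is a convex combination of the vectors $\nabla_yF_j$. Thus (5.4) gives $\|y\|\le R_0$.

Call an interval $\mathcal J$ of level $l$ *active* if, near the point, the function $F-F_{\mathcal J}-\frac14\sum_i\langle s_i\rangle$ depends only on the blocks $s_i$ with $i>l$. The interval of all stages is active.

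Let $\mathcal J$ be active, with level $l\ge1$ and gate $j$. The block $s_l$ enters $F_{\mathcal J}$ only through $\theta_j$. Hence
$$\nabla_{s_l}F=-\lambda_j\nabla\theta_j+\frac{s_l}{4\langle s_l\rangle},$$
where
$$\lambda_j=\psi_l'(\theta_j)+\frac{\mathrm dw_j}{\mathrm d\theta_j}\big(F_{\mathcal J_-}-F_{\mathcal J_+}+\delta_l\big)+(1-w_j)\,\pi\,\beta(x-u^{j-1})\,\phi'(\theta_j).\tag{5.11}$$
Here, $\pi$ is the weight of stage $j-1$ in the representation (5.8) of $F_{\mathcal J_-}$. All three terms are nonnegative. For the second one, this follows from (5.5), (5.8), and the definition of $\delta_l$.

Since $(v^j)^{\mathsf T}\nabla\theta_j\ge1/2$, the inequality $\lambda_j\ge1$ would give $(v^j)^{\mathsf T}\nabla_{s_l}F\le-1/4$. Therefore,
$$\lambda_j<1.\tag{5.12}$$
In particular, $\theta_j\notin[1,2\sigma_l]$.

If $\theta_j\le-1$, then $\|s_l\|\ge1/3$ and $s_l^{\mathsf T}\nabla\theta_j=\theta_j+1/(2\langle s_l\rangle)<0$. This would give
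$$\|\nabla F\|\ge\frac{\|s_l\|}{4\langle s_l\rangle}\ge\frac1{4\sqrt{10}}>\gamma.$$

Only two cases remain. Either $\theta_j\in(-1,1)$ and $\mathcal J_-$ is active, or $\theta_j>2\sigma_l$ and $\mathcal J_+$ is active. Descending in this way, we reach an active singleton, which we now denote by $\{j\}$.

Let $y^j=(u^j,e_{i_j})$ and $\xi=\|z-e_{i_j}\|$. We have
$$\nabla Q_A^0(y^j)=\big(0,\ [(\Lambda+1)I-\Sigma]e_{i_j}\big).$$
Moreover, $Q_A=Q_A^0$ near $y$, and the last term of (5.3) is nondecreasing along rays issuing from $y^j$. Hence
$$(y-y^j)^{\mathsf T}\nabla_yF\ge2c_0\|y-y^j\|^2-(\Lambda+1)\xi+\frac{K_0}2\min\{\xi,\xi^2\}\ge2c_0\|y-y^j\|^2-\frac{c_0}2.$$
As $\gamma\le c_0$, this forces $\|y-y^j\|<1$, so that $\beta(x-u^j)=1$.

Suppose that $j<J-1$. The descent then passed through the interval with gate $j+1$ and entered its lower half, so $\theta_{j+1}\in(-1,1)$. For this gate, every factor in the last term of (5.11) equals one. This contradicts (5.12).

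Thus $j=J-1$. The last move of the descent was to an upper half, and hence $\theta_{J-1}>2\sigma_1>0$. □

# 6 Proof of the lower bound

In this section, we choose the data of $F$ at random and show that a constant fraction of the stages costs at least $q$ queries on average. Section 6.1 treats the normalized problem, and Section 6.2 scales it.

## 6.1 The normalized problem

Let $m$ be the power of two in $(n/8,n/4]$, and let $b=\lfloor n/(2\bar l)\rfloor$. Then $F$ has at most $n$ variables. We regard it as a function on $\mathbb{R}^n$ that is constant in the remaining ones.

We choose all the data independently. The matrices have the distribution of Section 4.1, conditioned on regularity. The indices $i_j$ and the unit vectors $v^j$ are uniformly distributed.

**Proposition 6.1.** *There exists an absolute constant $C_4$ with the following property. Assume (5.1), $n\ge C_4$, $\nu\ge C_4\log n$, and $C_4\le J\le2^{\sqrt n/16}$. Let $N=\lfloor\eta qJ/16\rfloor$. For every method, the probability that $\|\nabla F\|\le\gamma$ at one of its first $N$ query points is at most $1/4$.*

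*Proof.* By conditioning on the seed, we may assume that the method is deterministic. We let it continue to make queries forever.

*An idealized run.* Let $F^{[j]}$ be obtained from $F$ as follows. We replace $w_i$ and $\psi_{l(i)}(\theta_i)$ with zero for all gates $i>j$, and we delete the last term of $F_j$.

All stages after $j$ have weight zero in $F^{[j]}$. Thus $F^{[j]}$ involves only $v^1,\dots,v^j$, the indices $i_0,\dots,i_j$, the vectors $u^0,\dots,u^{j-1}$, and the functions $Q_A$ of the groups up to that of $j$. Furthermore, $F$ and $F^{[j]}$ agree, together with all their derivatives, at each point where
$$\|x-u^j\|\ge2\qquad\text{and}\qquad\theta_i\le0\ \text{ for all }i>j.\tag{6.1}$$

The idealized run maintains a stage number, initially $j=0$. When a query arrives, it increases $j$ as long as $j<J-1$ and the query point satisfies $\|x-u^j\|<2$. It then answers the query using $F^{[j]}$. Let $\tau_j$ be the number of queries answered in stage $j$.

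*The gates remain hidden.* Until stage $i$ is reached, the run does not depend on $v^i$. The inequality $\theta_i>0$ implies $(v^i)^{\mathsf T}s_{l(i)}>\|s_{l(i)}\|/2$. At a fixed point, this has probability at most $e^{-b/8}$, by the bound on spherical caps [2, Lem. 2.2].

Hence, except with probability $NJe^{-b/8}$, each of the first $N$ queries satisfies $\theta_i\le0$ for all gates $i$ beyond the stage in which it is answered.

*A single stage.* Call a stage $j\le J-2$ *quick* if it is reached, if the earlier stages of its group answer at most $\nu q$ queries in total, and if $\tau_j<q$.

Let $\mathcal G_j$ be the $\sigma$-algebra generated by all the matrices, all the vectors $v^i$, and $i_0,\dots,i_{j-1}$. Set
$$p_j=\mathbb P(\text{stage }j\text{ is quick}\mid\mathcal G_j).$$
We claim that
$$\mathbb P(p_j>1-\eta)\le\exp\Big(-\frac{\nu^2}{64C_0^2}\Big).\tag{6.2}$$

Fix all the variables that generate $\mathcal G_j$, except the matrix $A$ of the group of $j$. The run before this group is then fixed. Let $\mathcal I$ consist of the indices of the earlier stages of the group. Consider the following procedure, which receives $Ue_i$ for $i\in\mathcal I$.

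1. Replay the run from the beginning of the group until stage $j$ is reached. Return empty lists if the group is never reached, or if the replay needs more than $\nu q$ answers.
2. For each $i\in\{1,\dots,r\}$, restart the method from the state obtained in Step 1, with $i_j=i$. Answer $q$ queries using $F^{[j]}$, beginning with the pending query and never changing the stage. Let $\mathcal L_i$ contain the $x$-components of these $q$ points.

Given the received columns, every answer is a known affine function of $A$. The procedure is therefore defined for every positive definite $A$, and it makes at most $(\nu+r)q\le m^2/8$ linear measurements.

The list $\mathcal L_i$ is correct exactly when the choice $i_j=i$ makes stage $j$ quick. Thus $rp_j$ is the number of correct lists. By Lemma 4.1 and Proposition 4.3,
$$\mathbb P(p_j>1-\eta)\le2(q+1)^{K\nu}\exp\Big(-\frac{\nu^2}{32C_0^2}\Big).$$
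Since $q+1\le n^2$ and $\nu\ge C_4\log n$, this proves (6.2) if $C_4$ is large enough.

*All the stages.* Whether stage $j$ is quick is determined by $\mathcal G_{j+1}$. Hence
$$\sum_{j=0}^{J-2}\big(\mathbf 1_{\{j\text{ is quick}\}}-p_j\big)$$
is a sum of martingale differences, with variance at most $J$. By (6.2) and Chebyshev's inequality, at least $\eta J/4$ of the stages $0,\dots,J-2$ are not quick, except with probability
$$J\exp\Big(-\frac{\nu^2}{64C_0^2}\Big)+\frac{16}{\eta^2J}.$$

Suppose, on the other hand, that one of the first $N$ queries is answered in stage $J-1$. Then all stages are reached, and $\sum_{j\le J-2}\tau_j<N$. At most $N/q$ of these stages have $\tau_j\ge q$. In addition, their total number of answers exceeds $\nu q$ in at most $N/(\nu q)$ groups. Thus at most $2N/q\le\eta J/8$ stages fail to be quick.

Consequently, outside an event of probability at most
$$NJe^{-b/8}+J\exp\Big(-\frac{\nu^2}{64C_0^2}\Big)+\frac{16}{\eta^2J},\tag{6.3}$$
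the first $N$ queries are answered in stages $j<J-1$ and satisfy (6.1). By induction, they are then also the first $N$ queries of the true run on $F$. All of them have $\theta_{J-1}\le0$, so Lemma 5.2 gives $\|\nabla F\|>\gamma$ at each of them.

It remains to bound (6.3). We have $N\le n^2J$ and $b\ge4\sqrt n$, so the first term is at most $n^22^{\sqrt n/8}e^{-\sqrt n/2}$. For the second term, (5.1) gives either $J\le\nu$ or $\nu\ge m^{2/3}/K$. In both cases, (6.3) is at most $1/4$ if $C_4$ is large enough. □

## 6.2 Scaling

*Proof of Theorem 2.1(b).* If the constant $C$ in (2.2) is large, then (2.2) forces $n$ to be large as well. Let
$$C_5=\frac{C_3k_0^2}\gamma,\qquad\rho=C_5\max\Big\{\sqrt{\frac\epsilon{L_2}},\frac\epsilon{L_1}\Big\}.$$
Then $T=C_5D/(\epsilon\rho)$ and $L_1\rho/\epsilon=C_5\kappa$.

Let $J$ and then $k$ be the largest powers of two such that
$$J\le\frac T{C_5^2},\qquad k\le\min\Big\{k_0\sqrt\kappa,\ \max\Big\{m^{1/3},\frac m{KJ}\Big\}\Big\}.$$
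We have $k\ge k_0$. Moreover, either $k^3\le m$, so that $\nu\ge m^{2/3}/K$, or $\nu\ge J$. The assumptions of Proposition 6.1 therefore follow from (2.2).

Define
$$f=\frac{\epsilon\rho}\gamma F\Big(\frac\cdot\rho\Big).$$
Lemma 5.1 shows that $f\in\mathcal F$, because
$$\frac{C_3k^2\epsilon}{\gamma\rho}\le L_1,\qquad\frac{C_3\epsilon}{\gamma\rho^2}\le L_2,\qquad\frac{C_3J\epsilon\rho}\gamma\le D.$$
Queries of $f$ correspond to queries of $F$, and the condition $\|\nabla f\|\le\epsilon$ corresponds to $\|\nabla F\|\le\gamma$.

Consider a method that makes fewer than $N$ queries, and append its output as a final query. By Proposition 6.1, its probability of success, averaged over the random function $f$, is at most $1/4$. Hence it does not solve $\mathcal F$. Finally,
$$N\ge c\,mkJ\ge c\min\big\{n\sqrt\kappa\,T,\ \max\{n^{4/3}T,n^2\}\big\}\ge c\Phi.\qquad\square$$

# 7 Conclusion and future research directions

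## 7.1 Conclusion

We determined the worst-case number of function values needed to find an approximate stationary point of a function with a Lipschitz Hessian, in the range (2.2). The three terms of (2.1) correspond to linear models, to quadratic models built on small Krylov spaces, and to quadratic models that are inherited across iterations.

For $L_1=\infty$ and $T\ge n^{2/3}$ in this range, the reuse of curvature lowers the cost of a Newton-type iteration from order $n^2$ to order $n^{4/3}$, and no further. In particular, any method that spends $\mathcal{O}(n)$ function values on its initialization and on each iteration needs $\Omega(n^{1/3}T)$ iterations in the worst case. This holds regardless of its models, its interpolation sets, and its memory.

The lower bound applies to NEWUOA and COBYQA, but we do not claim that these solvers attain it. Algorithm 3.1 is a theoretical method. It uses exact function values and the Lipschitz constants, and we have not tried to optimize any absolute constant.

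## 7.2 Future research directions

1. Our construction uses a separate block of variables for each level of the tree, which causes the restriction $T\le2^{\sqrt n/16}$. The limit $\epsilon\to0$ for fixed $n$ is not covered.

2. It is natural to ask whether the derivative-free symmetric Broyden update with $2n+1$ points attains (2.1) when its geometry steps are suitably chosen.

3. Models of degree three or more are suggested as a research direction in [21, § 2.1]. The tree of Section 5 may be useful for determining their optimal dependence on the dimension.
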